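# Settle or sharpen: A dichotomy for gradient descent on shallow ReLU nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rates are commonly set from the largest eigenvalue of the Hessian of the loss. For ReLU networks this Hessian ignores the kinks, the descent lemma does not apply, and a constant step is expected to leave a permanent oscillation. We show that kinks alone cannot sustain such an oscillation once the output layer is trained. Consider one hidden layer and the quadratic loss. For every set of inputs and output dimension there is a constant $c>0$ such that, for all widths, labels, initializations and learning rates $\eta$, either the largest Hessian eigenvalue exceeds $c/\eta$ infinitely often, or the weights stay bounded and the backpropagated gradients are square-summable. For small $\eta$, the level $c/\eta$ can be raised to any fixed fraction of $2/\eta$, unless the output weights grow to order $\eta^{-1/2}$. The dichotomy is false for frozen output weights, and $c$ must depend on the inputs. As an application, we give an open set of problems on which gradient flow is bounded while gradient descent climbs to the edge of stability at every small learning rate.

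## I. Introduction

The classical guide to the learning rate of Gradient Descent (GD) is the descent lemma. If a nonnegative loss has an $\alpha$-Lipschitz gradient, then every constant rate $\eta<2/\alpha$ makes the gradients square-summable [2]. Tholeti and Kalyani [1] turned this into a tuning method for shallow networks. They bound the largest Hessian eigenvalue by the data and the architecture, and start a search from the inverse of the bound. For ReLU networks, they compute the Hessian with the second derivative of the activation set to zero. The same eigenvalue, called the *sharpness*, is used to define the edge of stability, the regime in which it hovers near $2/\eta$ [3].

On a finite data set, however, the gradient of a ReLU loss is discontinuous. Recent convergence theorems for general architectures avoid this by assuming smooth activations [4], [5]. Theorems for ReLU networks rely on large width [6] or on special data [7]. General nonsmooth theory gives Clarke stationarity for bounded iterates with vanishing steps [8]. With a constant step it gives only a neighbourhood of the stationary set [9], [10]. Nothing more is true in general, as GD on $|x|$ shows. Minima on kinks are also a basic feature of ReLU losses [11].

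The difference between the squared norms of two adjacent layers is conserved by gradient flow [12] and drifts under finite steps [13]. The work closest to ours uses such quantities to prove local instability. Josz and Lai [14] give conditions under which the subgradient method leaves a neighbourhood of a nonsmooth minimum, and Josz [15] derives such conditions from symmetries. These results do not describe the run after it has left.

### A. Motivation

Hessian-based tuning rests on the belief that high sharpness is the only obstacle to convergence. In a ReLU network there appears to be a second obstacle that the Hessian cannot see: the iterates may jump back and forth across kinks forever. We ask whether this can happen on any data, at any width, or from any initialization.

The answer depends on whether the output layer is trained. Its gradient is continuous, so it has no kink to jump across. On the other hand, homogeneity forces both layers to accumulate the same total of squared steps, up to the change in their squared norms. This suggests that a hidden layer which keeps oscillating must grow. The difficulty is to prove this for arbitrarily many interacting kinks and for oscillations of arbitrarily small amplitude.

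### B. Contributions

First, we prove that GD on a single hidden layer network either has square-summable gradients or returns infinitely often to sharpness of order $1/\eta$ (Theorem 1). Boundedness of the weights is part of the conclusion. To our knowledge, this is the first constant-step result that gives exact stationarity for ReLU networks with arbitrary data, width and initialization. The main tools are a geometric lemma about arbitrary paths in a hyperplane arrangement (Lemma 3) and a substitute for the descent lemma (Theorem 2).

Second, we give conditions under which the classical threshold $2/\eta$ is reached (Theorem 3). Third, we prove an approximate version for any depth (Theorem 4). Finally, we show that kinks can force sharpening at every small learning rate (Theorem 5), and that the rule $\eta=1/\alpha$ does not by itself guarantee convergence (Proposition 1).

### C. Notation

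The ReLU function is $s(z)=\max(0,z)$. The Euclidean or Frobenius norm is $\|\cdot\|$. For a tuple $u=(u_1,\dots,u_N)$ indexed by the samples, $\|u\|_N^2=\frac1N\sum_i\|u_i\|^2$, with inner product $\langle\cdot,\cdot\rangle_N$. For a sequence, $\Delta u_t=u_{t+1}-u_t$.

## II. Definitions and Background

The data are nonzero inputs $x_1,\dots,x_N\in\mathbb R^d$ and labels $y_1,\dots,y_N\in\mathbb R^m$. Hidden biases are included by appending a constant coordinate to the inputs. Put $\lambda=\lambda_{\max}(\frac1N\sum_i x_ix_i^T)$.

The parameters are $\theta=(V,W)$. The columns of $V$ are $v^1,\dots,v^k\in\mathbb R^d$, and those of $W$ are $w^1,\dots,w^k\in\mathbb R^m$. The predictions and the loss are
$$f(\theta)_i=\sum_{j=1}^k s(x_i^Tv^j)\,w^j,\qquad \ell(\theta)=\tfrac12\|f(\theta)-y\|_N^2 .$$

A *pattern* $q\in\{0,1\}^{N\times k}$ defines a bilinear map and a polynomial,
$$F_q(V,W)_i=\sum_j q_{ij}(x_i^Tv^j)\,w^j,\qquad P_q(\theta)=\tfrac12\|F_q(V,W)-y\|_N^2 .$$
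By the Cauchy–Schwarz inequality,
$$\|F_q(V,W)\|_N\le\sqrt\lambda\,\|V\|\,\|W\|. \tag{1}$$
The pattern is *compatible* with $V$ if $x_i^Tv^j\ge0$ whenever $q_{ij}=1$, and $x_i^Tv^j\le0$ whenever $q_{ij}=0$. In that case $\ell(V,W)=P_q(V,W)$ for all $W$.

As in [1], backpropagation uses the pattern $q_{ij}=\mathbb I_{\{x_i^Tv^j\ge0\}}$. Let $F_t$ and $P_t$ correspond to this pattern at step $t$. GD is the recursion
$$\theta_{t+1}=\theta_t-\eta g_t,\qquad g_t=(g_t^V,g_t^W)=\nabla P_t(\theta_t).$$
We write $f_t=f(\theta_t)$, $r_t=f_t-y$ and $\ell_t=\ell(\theta_t)$.

**Definition 1.** The *sharpness* at step $t$ is $\alpha_t=\lambda_{\max}(\nabla^2P_t(\theta_t))$.

The quadratic form of this Hessian in the direction $(A,B)$ is
$$\|F_t(A,W_t)+F_t(V_t,B)\|_N^2+2\langle r_t,F_t(A,B)\rangle_N .$$
Hence each of the three quantities
$$\alpha_t^V=\max_{\|A\|=1}\|F_t(A,W_t)\|_N^2,\quad \alpha_t^W=\max_{\|B\|=1}\|F_t(V_t,B)\|_N^2,\quad \rho_t=\max_{\|A\|=\|B\|=1}\langle r_t,F_t(A,B)\rangle_N$$
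is at most $\alpha_t$.

**Definition 2.** A run of GD *settles* if $(\theta_t)$ is bounded and $\sum_t\|g_t\|^2<\infty$. A point $\theta$ is *piece-stationary* if $\nabla P_q(\theta)=0$ for some compatible pattern $q$.

Piece-stationarity requires the gradient of a single polynomial piece to vanish. A minimum at which nonzero gradients of several pieces merely balance each other does not qualify.

**Lemma 1.** *If a run settles, then all its accumulation points are piece-stationary and $\ell_t$ converges. If $m=1$, then $f_t$ converges to the orthogonal projection of $y$ on one of the finitely many subspaces*
$$S_{q,J}=\Big\{\Big(\sum_{j\in J}q_{ij}\,x_i^Tu^j\Big)_{i\le N}:\ u^j\in\mathbb R^d\Big\},\qquad J\subseteq\{1,\dots,k\}.$$

*Proof.* The first claim follows by passing to a subsequence with constant pattern. A polynomial has finitely many critical values, so $\ell_t$ has finitely many accumulation points. If $m=1$ and $\nabla P_q(\theta)=0$ with $q$ compatible, take $J=\{j:w^j\ne0\}$. Then $f(\theta)\in S_{q,J}$ and $f(\theta)-y\perp S_{q,J}$, so $f_t$ also has finitely many accumulation points. A bounded sequence with vanishing increments and finitely many accumulation points converges. ∎

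We use two known facts. The first concerns the *imbalance* $D_t=\|V_t\|^2-\|W_t\|^2$. Bilinearity gives $\langle V_t,g_t^V\rangle=\langle r_t,f_t\rangle_N=\langle W_t,g_t^W\rangle$, and therefore [12], [13]
$$D_{t+1}-D_t=\|\Delta V_t\|^2-\|\Delta W_t\|^2. \tag{2}$$
The second is Hoffman's error bound, applied to finitely many systems of inequalities.

**Lemma 2** [16]**.** *There is $\kappa\ge1$, depending only on the inputs, with the following property. Let $\mathcal A$ be any nonempty subset of $\{\pm x_i/\|x_i\|\}$. Then every $v\in\mathbb R^d$ lies within distance $\kappa\max_{a\in\mathcal A}s(a^Tv)$ of the cone $\{z:a^Tz\le0\text{ for all }a\in\mathcal A\}$.*

## III. Deriving the Dichotomy for a Single Hidden Layer Network

**Theorem 1.** *There is $c>0$, depending only on the inputs and on $m$, such that for every width, all labels, every initialization and every $\eta>0$, at least one of the following holds:*

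1. *the run settles;*
2. *$\alpha_t>c/\eta$ for infinitely many $t$.*

The proof occupies the rest of this section.

### A. A companion path that does not jump across kinks

For $v\in\mathbb R^d$, define the closed convex cone
$$\mathcal C(v)=\{z:\ x_i^Tz\ge0\text{ if }x_i^Tv\ge0,\quad x_i^Tz\le0\text{ if }x_i^Tv<0\}.$$
We replace the path of each neuron by a nearby path whose $t$-th step lies entirely in $\mathcal C(v_t)$. The loss is then a polynomial along each step. The new path must not, on the whole, move against the original one.

Comparing iterates with their projections on a set of kinks is a familiar device in local analysis [17]. Here the path is arbitrary, and all errors are proportional to its own squared steps.

**Lemma 3.** *For every $\varepsilon>0$ there is $K=K(\kappa,\varepsilon)$ with the following property. Let $v_0,\dots,v_T\in\mathbb R^d$ be any sequence, and let $S=\sum_{t<T}\|\Delta v_t\|^2$. Then there are $z_0,\dots,z_T$ such that $z_t,z_{t+1}\in\mathcal C(v_t)$ for all $t<T$, and*
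$$\sum_{t\le T}\|z_t-v_t\|^2\le K^2S,\qquad \sum_{t<T}\langle\Delta v_t,\Delta z_t\rangle\ge-\varepsilon S. \tag{3}$$

*Proof.* Extend the sequence to $\mathbb Z$ by $v_t=v_0$ for $t<0$ and $v_t=v_T$ for $t>T$. Write $\|\cdot\|_2$ for the norm of $\ell^2(\mathbb Z;\mathbb R^d)$, and put $u=\Delta v$, so that $\|u\|_2^2=S$.

Fix an integer $n\ge1$. Let $p_t$ be the point nearest to $v_t$ in $\bigcap_{|\tau-t|\le n}\mathcal C(v_\tau)$, and put $e=p-v$. The point $v_t$ violates each normalized constraint of $\mathcal C(v_\tau)$ by at most $\|v_t-v_\tau\|$. Lemma 2 gives
$$\|e_t\|\le\kappa\sum_{\tau=t-n}^{t+n-1}\|u_\tau\|,\qquad\text{hence}\qquad \|e\|_2\le2\kappa n\|u\|_2. \tag{4}$$

Let $Q_n$ be the Fejér average,
$$(Q_np)_t=\sum_{|j|<n}\frac{n-|j|}{n^2}\,p_{t+j},$$
and set $z=Q_np$. Both $z_t$ and $z_{t+1}$ are convex combinations of points $p_\tau$ with $|\tau-t|\le n$. All these points lie in $\mathcal C(v_t)$, so $z_t$ and $z_{t+1}$ do too.

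A shift by $j$ changes $v$ by at most $|j|\,\|u\|_2$ in $\ell^2$. Thus $\|Q_nv-v\|_2\le n\|u\|_2$, and
$$\|z-v\|_2\le(2\kappa+1)\,n\,\|u\|_2. \tag{5}$$

Put $\xi=|\sin(\omega/2)|$. The Fourier multiplier of $Q_n$ is $\sin^2(n\omega/2)/(n\xi)^2$, which is nonnegative. Since $\Delta z=Q_nu+\Delta Q_ne$, inequality (4) gives
$$\langle u,\Delta z\rangle\ge\langle\Delta^*Q_nu,e\rangle\ge-2\kappa\,\|u\|_2\,\|n\Delta^*Q_nu\|_2, \tag{6}$$
where $\Delta^*$ is the adjoint of $\Delta$.

We choose $n$ by the standard pigeonhole argument over dyadic scales. The multiplier of $n\Delta^*Q_n$ has modulus
$$\frac{2\sin^2(n\omega/2)}{n\xi}\le2\min\Big(n\xi,\frac1{n\xi}\Big).$$
For each $\omega$, the squares of these numbers over $n=1,2,4,\dots$ sum to at most $4(\frac43+\frac43)<16$. By Parseval's identity,
$$\sum_{n=1,2,4,\dots}\|n\Delta^*Q_nu\|_2^2\le16\|u\|_2^2 .$$
Let $J=\lceil64\kappa^2/\varepsilon^2\rceil$. One of the first $J$ scales satisfies $\|n\Delta^*Q_nu\|_2\le4\|u\|_2/\sqrt J$. For this $n$, (5) and (6) give (3) with $K=(2\kappa+1)2^J$. ∎

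### B. A substitute for the descent lemma

For $\delta\in(0,1]$, let $K=K(\kappa,\delta/16)$ and
$$b=b(\delta)=\frac{\delta}{14(K+1)}.$$
Consider the conditions
$$\eta\alpha_t^W\le2-\delta,\qquad \eta\lambda\|W_t\|^2\le b^2,\qquad \eta\rho_t\le b. \tag{7}$$

**Theorem 2.** *If (7) holds for $0\le t\le T$, then*
$$D_T-D_0\ \le\ \eta^2\sum_{t<T}\|g_t\|^2\ \le\ 3(D_T-D_0)+\frac{32}{\delta}\,\eta\ell_0. \tag{8}$$

*Proof.* Put $S_V=\sum_{t<T}\|\Delta V_t\|^2$ and $S_W=\sum_{t<T}\|\Delta W_t\|^2$. The middle term of (8) is $S_V+S_W$. By (2), $S_V-S_W=D_T-D_0$, which gives the lower bound.

Apply Lemma 3 with $\varepsilon=\delta/16$ to each neuron, and add the resulting inequalities. We obtain matrices $Z_t$ such that the pattern at step $t$ is compatible with both $Z_t$ and $Z_{t+1}$, and
$$\sum_{t\le T}\|Z_t-V_t\|^2\le K^2S_V,\qquad \sum_{t<T}\langle\Delta V_t,\Delta Z_t\rangle\ge-\frac\delta{16}S_V. \tag{9}$$

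Let $\tilde\ell_t=\ell(Z_t,W_t)$. Both $\tilde\ell_t$ and $\tilde\ell_{t+1}$ are values of the same polynomial $P_t$. This polynomial is convex in its first argument, so
$$\tilde\ell_t\ge\ell_t+\langle g_t^V,Z_t-V_t\rangle .$$
With $E_t=Z_{t+1}-V_t$, bilinearity gives
$$F_t(Z_{t+1},W_{t+1})=f_t+F_t(V_t,\Delta W_t)+F_t(E_t,W_{t+1}).$$
Expanding the square,
$$\begin{aligned}\tilde\ell_{t+1}={}&\ell_t+\langle g_t^W,\Delta W_t\rangle+\langle g_t^V,E_t\rangle+\langle r_t,F_t(E_t,\Delta W_t)\rangle_N\\&+\tfrac12\|F_t(V_t,\Delta W_t)+F_t(E_t,W_{t+1})\|_N^2 .\end{aligned}$$
Subtract the lower bound on $\tilde\ell_t$, multiply by $\eta$, and use (1) and (7). Writing $u=\|\Delta W_t\|$ and $e=\|E_t\|$, we get
$$\begin{aligned}\eta(\tilde\ell_{t+1}-\tilde\ell_t)+\langle\Delta V_t,\Delta Z_t\rangle&\le-u^2+bue+\tfrac12\big(\sqrt{2-\delta}\,u+be\big)^2\\&\le-\tfrac\delta2u^2+3bue+\tfrac12b^2e^2\\&\le-\tfrac\delta4u^2+\tfrac{10}\delta b^2e^2 .\end{aligned} \tag{10}$$

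By (9), $\sum_{t<T}\|E_t\|^2\le(K+1)^2S_V$. At the two ends, $\tilde\ell_T\ge0$ and
$$\eta\tilde\ell_0\le2\eta\ell_0+\eta\|F_0(Z_0-V_0,W_0)\|_N^2\le2\eta\ell_0+b^2K^2S_V .$$
Summing (10) over $t<T$ therefore gives
$$\frac\delta4S_W\le2\eta\ell_0+\Big(\frac\delta{16}+\frac{11}\delta b^2(K+1)^2\Big)S_V\le2\eta\ell_0+\frac\delta8S_V .$$
Thus $S_W\le\frac12S_V+\frac8\delta\eta\ell_0$. Equivalently, $S_V+S_W\le3(S_V-S_W)+\frac{32}\delta\eta\ell_0$, which is the upper bound. ∎

For a smooth loss, $\eta^2\sum\|g_t\|^2$ is bounded by a multiple of $\eta\ell_0$ alone. Theorem 2 says that any excess caused by the kinks must appear as growth of the imbalance.

### C. Boundedness of the weights

Bounded sharpness controls the positive pre-activations but not the negative ones. The next lemma, a variant of the perceptron cycling theorem [18], fills this gap.

**Lemma 4.** *There is $C$, depending only on the inputs, with the following property. Suppose that for every $t<T$ there is a set $I_t$ of samples such that*
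$$\Delta v_t\in\operatorname{span}\{x_i:i\in I_t\},\qquad \|\Delta v_t\|\le B,\qquad |x_i^Tv_t|\le B\ \text{ for }i\in I_t .$$
*Then $\|v_T-v_0\|\le CB$.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *If (7) holds for all large $t$, then the run settles.*

*Proof.* Discard an initial segment, so that (7) always holds. Then $W_t$ is bounded, and so is $\|\Delta V_t\|\le\eta\rho_t\|W_t\|$. The step of neuron $j$ lies in the span of its active inputs. On these inputs, $0\le x_i^Tv_t^j\le\sqrt{N\alpha_t^W}\le\sqrt{2N/\eta}$. By Lemma 4, $V_t$ is bounded. Hence $D_T$ is bounded, and (8) gives $\sum_t\|g_t\|^2<\infty$. ∎

*Proof of Theorem 1.* Take $\delta=1$, $b=b(1)$, $\mu=\min_i\|x_i\|^2$ and
$$c=\frac{b^2\mu}{\lambda N^2m}.$$
Since $\lambda\ge\mu/N$, we have $c\le b\le1$. Suppose that $\eta\alpha_t\le c$ for all large $t$.

A neuron that is inactive on every sample never moves again and never affects the other neurons. Delete all neurons that eventually reach this state, and discard an initial segment of the run. If no neuron remains, the run is eventually constant. Otherwise, every remaining neuron has an active sample at every step.

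The linear map $A\mapsto F_t(A,W_t)$ has rank at most $Nm$. Its squared Hilbert–Schmidt norm is
$$\frac1N\sum_{i,j}q_{ij}\|x_i\|^2\|w_t^j\|^2\ge\frac\mu N\|W_t\|^2 .$$
Therefore $\mu\|W_t\|^2\le N^2m\,\alpha_t^V$, and $\eta\lambda\|W_t\|^2\le b^2$. The other two conditions in (7) follow from $\alpha_t^W,\rho_t\le\alpha_t$. By Corollary 1, the run settles. ∎

## IV. Reaching the Classical Threshold

The constant $c$ is small. However, (7) lets the curvature of the output layer come arbitrarily close to $2/\eta$, and this gives a sharper statement.

**Theorem 3.** *Let $\delta\in(0,1]$ and $b=b(\delta)$.*

*(a) Suppose that $\eta\sqrt\lambda\,\|y\|_N\le b/2$, and that $\eta\lambda\|W_t\|^2\le b^2/8$ for all large $t$. Then either the run settles, or $\alpha_t>(2-\delta)/\eta$ infinitely often.*

*(b) Suppose that $m=1$ and that no closed half-space through the origin contains all the inputs. There is $c'>0$, depending only on the inputs and $\delta$, such that for every width, all labels, every initialization and all sufficiently small $\eta$, at least one of the following holds:*

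1. *the run settles;*
2. *$\alpha_t>(2-\delta)/\eta$ at some step;*
3. *at some step, the contributions $f_t^j=(w_t^js(x_i^Tv_t^j))_{i\le N}$ of the neurons cancel at scale $1/\eta$:*
$$\sum_j\|f_t^j\|_N\ge\frac{c'}\eta\qquad\text{while}\qquad\Big\|\sum_jf_t^j\Big\|_N\le\frac3\delta\|y\|_N .$$

*Proof.* Whenever $\eta\alpha_t^W\le2-\delta$ and the two bounds in (a) hold, (1) gives
$$\eta\rho_t\le\eta\sqrt\lambda\,\|r_t\|_N\le\eta\sqrt\lambda\Big(\|y\|_N+\sqrt{\alpha_t^W}\,\|W_t\|\Big)\le b. \tag{11}$$
So (7) holds at that step, and (a) follows from Corollary 1. Part (b) is proved in Appendix B. ∎

If the output weights share a sign, then $\sum_j\|f_t^j\|_N\le\sqrt k\,\|f_t\|_N$. For small $\eta$, the third alternative cannot occur at such a step. In particular, it never occurs for a single neuron.

## V. Networks with More Hidden Layers

With two or more hidden layers, the regions of constant pattern are no longer polyhedral, so Lemma 3 is unavailable. The same mechanism still gives an approximate result.

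**Theorem 4.** *Consider the network $x\mapsto W_Ls(W_{L-1}\cdots s(W_1x))$ with the quadratic loss on a finite data set, with all layers trained. For every $\beta,\varepsilon>0$ there are $\eta_0,C>0$ such that, if $\eta\le\eta_0$ and $\|\theta_t\|\le\beta$ for $t\le T$, then*
$$\frac1T\sum_{t<T}\|g_t\|^2\le\varepsilon+\frac C{\eta^2T}.$$

*Proof.* See Appendix C. ∎

Hence, at any depth and for small $\eta$, GD leaves within $O(\eta^{-2})$ steps every bounded region on which the backpropagated gradient is bounded away from zero. This holds even if the region contains a global minimum.

## VI. Applications

### A. Choosing the learning rate from a bound on the weights

For networks with two trained layers, [1] computes the learning rate from an assumed bound on the weights. For the present architecture, this procedure is valid up to a factor that depends on the inputs. Suppose that $\|\theta_t\|\le\beta$ for $t\le T$, and that
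$$\eta\le\frac{b(1)^2}{8\,(\lambda\beta^2+\sqrt\lambda\,\|y\|_N)}.$$
By (1) and (11), the conditions (7) hold with $\delta=1$. Theorem 2 gives
$$\frac1T\sum_{t<T}\|g_t\|^2\le\frac1T\Big(\frac{6\beta^2}{\eta^2}+\frac{32\,\ell_0}\eta\Big).$$
This is the $O(1/T)$ rate of smooth optimization. It holds for the gradient that is actually computed, with no error floor.

### B. Convergence to zero loss

Landscape results such as [19], [20] exclude bad *differentiable* minima by showing that the Jacobian of the predictions has full rank. They leave open whether GD is trapped on a kink instead. Theorem 1 excludes this at low sharpness.

Let $\sigma_t\ge0$ be the smallest eigenvalue of $J_tJ_t^*$, where $J_t$ is the derivative of $F_t$ at $\theta_t$.

**Corollary 2.** *If $\sum_t\sigma_t=\infty$, then either $\ell_t\to0$, or $\alpha_t>c/\eta$ infinitely often.*

*Proof.* We have $\|g_t\|^2\ge2\sigma_t\ell_t$. If the run settles, then $\sum_t\sigma_t\ell_t<\infty$, and $\ell_t$ converges by Lemma 1. The limit must be zero. ∎

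The pattern may change infinitely often, and the weights need not stay near their initial values.

### C. Sharpening at every small learning rate

When there is no point at which to settle, the dichotomy forces the sharpness to rise.

**Theorem 5.** *Let $d=2$, $N=8$ and $k=m=1$. There is a nonempty open set of data sets with the following property. For every initialization with $\|v_0\|>|w_0|$, every $\delta\in(0,1]$ and all sufficiently small $\eta$, the sharpness exceeds $(2-\delta)/\eta$ within $O(\eta^{-4})$ steps. Gradient flow on the same data has bounded weights and bounded sharpness.*

*Proof.* See Appendix D. ∎

On these data, lowering the learning rate only postpones the edge of stability. The sharpening is caused entirely by the finite step.

### D. Limits of the Hessian rule

Two features of Theorem 1 cannot be removed.

**Proposition 1.**

*(a) On the data of Theorem 5, freeze the output weight at $1$. Then the gradient norm is bounded away from zero on all of $\mathbb R^2$. Hence the iterates do not converge for any constant learning rate or any initialization, although the sharpness never exceeds $\lambda$.*

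*(b) With both layers trained, for every $c>0$ there are a data set and a run of period two with $\eta\alpha_t\le c$ for all $t$.*

*Proof.* See Appendix D. ∎

The network in (a) is the single hidden layer network of [1] with $k=1$, and $\lambda$ is the constant derived there. The convergence guarantee stated in [1] for that ReLU network therefore does not hold on all data. Part (b) shows that the constant in Theorem 1 must depend on the inputs.

## VII. Concluding Remarks

For a single hidden layer ReLU network with both layers trained, sharpness of order $1/\eta$ is the only obstacle to stationarity at a constant learning rate. Oscillation across kinks either dies out or makes the network sharpen to that level. This justifies monitoring a Hessian that ignores the kinks, and it identifies a cause of sharpening that gradient flow does not have.

Several questions remain. We proved convergence of the gradients, the loss and, for scalar outputs, the predictions, but not of the weights themselves. Our constant $c$ is exponentially small in $\kappa^2$ and is not a practical prescription. We do not know whether the third alternative in Theorem 3(b) is needed, or whether Theorem 4 holds with $\varepsilon=0$.

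## Appendix A: Proof of Lemma 4

Let $I=\bigcup_{t<T}I_t$. We show by induction on $p$ that $|I|\le p$ implies $\|v_T-v_0\|\le C_pB$. For $p=0$, take $C_0=0$. Now let $|I|=p\ge1$.

Let $t_1$ be the smallest index with $I_0\cup\dots\cup I_{t_1}=I$. The steps before $t_1$ involve fewer than $p$ samples, so $\|v_t-v_0\|\le C_{p-1}B$ for $t\le t_1$. Every $i\in I$ belongs to some $I_t$ with $t\le t_1$. Hence
$$|x_i^Tv_0|\le(1+C_{p-1}\|x_i\|)B\qquad\text{for all }i\in I.$$

Let $t_2$ be the largest index with $I_{t_2}\cup\dots\cup I_{T-1}=I$. The steps after step $t_2$ involve fewer than $p$ samples, and step $t_2$ has length at most $B$. So $\|v_T-v_t\|\le(C_{p-1}+1)B$ for $t\ge t_2$, and
$$|x_i^Tv_T|\le\big(1+(C_{p-1}+1)\|x_i\|\big)B\qquad\text{for all }i\in I.$$

The vector $v_T-v_0$ lies in $\operatorname{span}\{x_i:i\in I\}$, on which $u\mapsto\max_{i\in I}|x_i^Tu|$ is a norm. There are finitely many sets $I$, so a constant $C_p\ge C_{p-1}$ exists. Take $C=C_N$. ∎

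## Appendix B: Proof of Theorem 3(b)

By the assumption on the inputs,
$$\gamma=\min_{\|v\|=1}\big\|(s(x_i^Tv))_{i\le N}\big\|_N>0 .$$
Put $c'=\gamma b^2/(32\lambda)$. Let $\eta$ be so small that
$$\eta\sqrt\lambda\,\|y\|_N\le\frac b2,\qquad \eta\lambda\Big(\|W_0\|^2+\frac\eta\delta\|y\|_N^2\Big)\le\frac{b^2}{16}.$$
Suppose that alternatives 2 and 3 do not occur up to step $T$. We show by induction that, for $t\le T$,
$$\eta\lambda\|W_t\|^2\le\frac{b^2}8,\qquad d_t^j:=\|v_t^j\|^2-(w_t^j)^2\ge-(w_0^j)^2\quad\text{for all }j. \tag{12}$$
This is true at $t=0$. Assume it at step $t$. By (11), the conditions (7) hold at that step.

Let $G_j=\frac1N\sum_iq_{ij}(r_t)_ix_i$, so that $\eta\|G_j\|\le\eta\rho_t\le1$. The updates are $\Delta v_t^j=-\eta w_t^jG_j$ and $\Delta w_t^j=-\eta G_j^Tv_t^j$. Therefore
$$d_{t+1}^j=d_t^j+\eta^2\big((w_t^j)^2\|G_j\|^2-(G_j^Tv_t^j)^2\big)\ge(1-\eta^2\|G_j\|^2)\,d_t^j\ge\min(d_t^j,0).$$
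This preserves the second part of (12).

That part also gives $|w_t^j|\le\|v_t^j\|+|w_0^j|$. Multiplying by $|w_t^j|$ and using $2|w_t^j||w_0^j|\le(w_t^j)^2+(w_0^j)^2$, we get $(w_t^j)^2\le2|w_t^j|\,\|v_t^j\|+(w_0^j)^2$. Hence
$$\|W_t\|^2\le\|W_0\|^2+\frac2\gamma\sum_j\|f_t^j\|_N. \tag{13}$$

Since $\|g_t^W\|^2\le\alpha_t^W\|r_t\|_N^2$,
$$\|W_{t+1}\|^2-\|W_t\|^2=-2\eta\langle r_t,f_t\rangle_N+\eta^2\|g_t^W\|^2\le\eta\|r_t\|_N\big(2\|y\|_N-\delta\|r_t\|_N\big).$$
So $\|W_t\|^2$ can increase only when $\|r_t\|_N<2\|y\|_N/\delta$, and then by at most $\eta\|y\|_N^2/\delta$. At such a step $\|f_t\|_N\le3\|y\|_N/\delta$. As alternative 3 does not occur, $\sum_j\|f_t^j\|_N<c'/\eta$. Then (13) gives $\eta\lambda\|W_{t+1}\|^2\le b^2/16+b^2/16$, which completes the induction.

Thus (7) holds up to step $T$. If alternatives 2 and 3 never occur, the run settles by Corollary 1. ∎

## Appendix C: Proof of Theorem 4

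Each activation pattern $q$ again defines a polynomial $P_q$, and $g_t$ is the gradient of the current polynomial. Let $\mathcal Q(\theta)$ be the set of patterns taken in every neighbourhood of $\theta$, and put
$$\mathcal G(\theta)=\operatorname{conv}\{\nabla P_q(\theta):q\in\mathcal Q(\theta)\}.$$
This map is locally bounded, with a closed graph and compact convex values. For $q\in\mathcal Q(\theta)$, continuity gives $P_q(\theta)=\ell(\theta)$. The $W_L$-component of every element of $\mathcal G(\theta)$ equals $\nabla_{W_L}\ell(\theta)$, which is continuous in $\theta$.

Let $g_t^{(l)}$ be the component of $g_t$ in layer $l$, and let $n=\lceil1/\eta\rceil$. We claim that for small $\eta$, any $n$ consecutive steps inside the ball of radius $\beta$ satisfy
$$\eta\sum_{\tau=t}^{t+n-1}\|g_\tau^{(L)}\|^2\le\ell_t-\ell_{t+n}+\frac\varepsilon L. \tag{14}$$

Suppose that (14) fails along a sequence $\eta\to0$. Interpolate the offending iterates linearly, with time $\eta$ per step. These curves are uniformly Lipschitz. A subsequence converges uniformly on $[0,1]$ to a curve with $\dot\theta\in-\mathcal G(\theta)$ almost everywhere, by the convergence theorem for differential inclusions [21, Ch. 1].

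For each $q$, the Lipschitz functions $\ell\circ\theta$ and $P_q\circ\theta$ have equal derivatives almost everywhere on the set where they agree. So, at almost every time, the derivative of $\ell\circ\theta$ equals $\langle g,\dot\theta\rangle$ for all $g\in\mathcal G(\theta)$. This is the chain rule of [8], [22]. Taking $g=-\dot\theta$, the derivative is $-\|\dot\theta\|^2\le-\|\nabla_{W_L}\ell(\theta)\|^2$. Integrating over $[0,1]$ contradicts the failure of (14), and the claim follows.

There are at most $\eta T$ complete blocks of $n$ steps. Sum (14) over them, and bound the remaining steps by the maximum of the gradient on the ball. This gives
$$\sum_{t<T}\|g_t^{(L)}\|^2\le\frac{\varepsilon T}L+\frac{C_1}\eta,$$
with $C_1$ independent of $\eta$ and $T$.

By homogeneity, $\langle W_l,g_t^{(l)}\rangle$ is the same for all layers. As in (2), it follows that
$$\sum_{t<T}\|g_t^{(l)}\|^2\le\sum_{t<T}\|g_t^{(L)}\|^2+\frac{2\beta^2}{\eta^2}.$$
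Adding over the $L$ layers proves the theorem. ∎

## Appendix D: Proofs of Theorem 5 and Proposition 1

*The data.* Give the inputs $(\pm1,0)$ and $(0,\pm1)$ the label $3$, and the four inputs $(\pm1,\pm1)$ the label $-1$. Then add $\zeta\,a^Tx_i$ to each label, where $a=(2,1)$ and $\zeta>0$ is small. For a pattern $q$ compatible with $v$, put
$$G=\frac18\sum_iq_i\,(w\,x_i^Tv-y_i)\,x_i,\qquad\text{so that}\qquad \nabla P_q=(wG,\ v^TG).$$

*We claim that $v\ne0$ implies $G\ne0$ and $\nabla P_q\ne0$.*

For $\zeta=0$,
$$\sum_iy_i\,s(x_i^Tv)=\max(|v_1|,|v_2|)+3\min(|v_1|,|v_2|)>0,$$
and this stays positive for all $v\neq0$ when $\zeta$ is small. So $v^TG\ne0$ when $w=0$. It remains to show that $G\ne0$ for every $w$. There are two cases.

Suppose first that exactly one input of each antipodal pair is active. Then $\sum_iq_ix_ix_i^T=3I$, and $q$ is the pattern of a closed $45^\circ$ sector containing $v$. The equation $G=0$ reads $3wv=\sum_iq_iy_ix_i$. For the sector $v_1\ge v_2\ge0$ and $\zeta=0$, the right side is $(1,3)$, which is not a multiple of any vector in the sector. By symmetry and continuity, $G\ne0$ in all eight sectors for small $\zeta$.

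Suppose next that both inputs of a pair $\pm x$ are active, or both are inactive. Then $x^Tv=0$. Reflection in the line $\mathbb Rv$ permutes the inputs and preserves the pattern and the unperturbed labels. It also preserves $x_i^Tv$ and reverses the sign of $x_i^Tx$. After the resulting cancellations,
$$8\,x^TG=-\zeta\,\frac{a^Tx}{\|x\|^2}\sum_iq_i\,(x^Tx_i)^2 .$$
This is nonzero, because $a$ is orthogonal to no input and the two inputs at $45^\circ$ from $v$ are active. The claim is proved.

The constant $\gamma$ of Appendix B is positive for these inputs. Hence $|v^TG|\to\infty$ as $|w|\to\infty$, uniformly over unit vectors $v$ and nearby data. Compatibility is preserved under limits. By compactness there are $\sigma>0$ and an open neighbourhood of the data on which $\gamma>0$ and
$$\|G\|\ge\sigma,\qquad\|\nabla P_q\|\ge\sigma\qquad\text{whenever }\|v\|=1 .$$
Replacing $(v,w)$ by $(v/\|v\|,\,w\|v\|)$ leaves $G$ unchanged. So for all $v\ne0$,
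$$\|G\|\ge\sigma,\qquad \|\nabla P_q\|\ge\sigma\min\big(\|v\|,\|v\|^{-1}\big). \tag{15}$$
For the original data, $\sum_iy_ix_i=6\zeta a\ne0$. We shrink the neighbourhood so that this sum stays nonzero.

*Proof of Theorem 5.* Suppose that $\eta\alpha_t\le2-\delta$ for $t\le T$, with $\eta$ small. Alternative 3 of Theorem 3(b) is impossible for $k=1$, so Appendix B shows that (7) holds for $t\le T$.

By assumption $D_0>0$. Applying (8) up to each step $t\le T$ gives
$$\|v_t\|^2\ge D_t\ge D_0-\frac{32}{3\delta}\eta\ell_0\ge\frac{D_0}2 .$$
Also $\gamma^2\|v_t\|^2\le\alpha_t^W\le2/\eta$. For small $\eta$, (15) then gives $\|g_t\|^2\ge\sigma^2\gamma^2\eta/2$. Using (8) once more,
$$\frac{\sigma^2\gamma^2}2\,\eta^3T\le\frac6{\gamma^2\eta}+\frac{32}\delta\eta\ell_0,$$
so $T=O(\eta^{-4})$.

Along gradient flow, $\|v\|^2-w^2$ is constant and the loss does not increase [12], [8]. Since $\gamma|w|\,\|v\|\le\|f\|_N$, the product $|w|\,\|v\|$ is bounded. So the weights, and with them the sharpness, are bounded. ∎

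*Proof of Proposition 1.* (a) With $w=1$ frozen, the gradient is $G$ and the Hessian is $\frac18\sum_iq_ix_ix_i^T\preceq\lambda I$. By (15), $\|G\|\ge\sigma$ for $v\ne0$. At $v=0$, we have $G=-\frac18\sum_iy_ix_i\ne0$.

(b) Take $\eta=1$, $k=m=1$ and a small $\varepsilon>0$. Put $v_\pm=(1\pm\varepsilon,1)$ and $w_\pm=1\pm\varepsilon$. The vectors $v_+$ and $v_-$ are linearly independent. We can therefore choose two independent inputs with $x^Tv_+>0>x^Tv_-$, and two with the opposite signs, all of norm at most $\varepsilon$.

At each of the points $(v_\pm,w_\pm)$, only the corresponding pair of inputs is active. Choose the labels of that pair so that $G=\frac14\sum_iq_i(wx_i^Tv-y_i)x_i$ equals $(\pm2\varepsilon/w_\pm,\,0)$ there. Then
$$v_\pm-w_\pm G=v_\mp,\qquad w_\pm-v_\pm^TG=w_\mp,$$
so GD alternates between the two points. Its sharpness is at most $\lambda\|\theta\|^2+\|G\|=O(\varepsilon)$. ∎
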